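# OPTIMAL BYZANTINE RESILIENCE IS INTRACTABLE IN FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In single-level federated learning, robust aggregation reaches the smallest error that Byzantine clients permit, and it does so in polynomial time. Recent work indicates the same for bilevel problems when all regularity parameters are constants. We show that this fails when the Lipschitz constant $\rho$ of the lower-level Hessian is large. With $b$ attackers among $n$ clients, a small constant error can require $\Omega(\binom nb)$ oracle queries, so trying every possible honest set is optimal up to a logarithm. This happens with arbitrarily small heterogeneity and a well-conditioned, strongly convex hyper-objective. When the losses are given as programs, the task is NP-hard under randomized reductions.

We also determine the trade-off between resilience and computation. Let $\delta=b/n$, and let $\zeta_f,\zeta_g$ be the heterogeneity of the two levels. For query budgets $T$ ranging from polynomial to exponential in $b$, the minimax squared hypergradient norm is

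$$\Theta\Big(\delta\zeta_f^2+\min\{\rho^2\delta\zeta_g^2,\sqrt\delta\,\zeta_g\}+\min\Big\{1,\frac{\rho^2\delta\zeta_g^2}{\log T}\Big\}\Big).$$

Without any Hessian assumption, a polynomial budget increases the lower-level contribution to the error by a factor $\tilde\Theta(\sqrt p)$ in dimension $p$.

## 1 INTRODUCTION

Federated bilevel optimization models hyperparameter tuning and representation learning on distributed data (Tarzanagh et al., 2022). When some clients are Byzantine, the target is the problem defined by the unknown set $\mathcal H$ of honest clients:

$$\min_{x\in\mathbb R^p}\ \Phi(x)=f_{\mathcal H}(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^q}\ g_{\mathcal H}(x,y)+\psi(y).\tag{1}$$

Here $f_{\mathcal H}$ and $g_{\mathcal H}$ are the averages of the honest losses $f_i$ and $g_i$. The known function $\psi$ is proper, closed and convex, and may encode a constraint or a penalty.

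Li, Song & Cao (2026) asked what error the attackers can force in (1), and whether an algorithm can match it. For $\psi=0$ they obtained the order $\delta(\zeta_f^2+\zeta_g^2)$, attained by a single-loop method. This is the single-level answer with one extra term, which suggests that nesting adds no essential difficulty.

That order, however, hides the Hessian Lipschitz constant $\rho$. Attackers leave $y^\star(x)$ uncertain by about $\sqrt\delta\zeta_g$. The value of $\Phi$ inherits this uncertainty unchanged. The hypergradient depends on Hessians evaluated at $y^\star(x)$, so its uncertainty is $\rho$ times larger. The constant $\rho$ is large for smoothed hinge losses and smoothed $\ell_1$ penalties, and no finite $\rho$ covers constraints. We therefore ask: *(i) Is this amplification a limit on information or on computation? (ii) How much resilience does a given amount of computation buy?*

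Beyond a threshold, the amplification is purely computational, and removing it is exponentially expensive. The reason is that $\mathcal H$ can act as a password. The clients may report everything truthfully, while the one place where the Hessians reveal a descent direction depends on $\mathcal H$. Our contributions are as follows.

- **Exponential separation from single-level learning.** A constant error can require $\binom nb/8$ queries on problems that take one query once $\mathcal H$ is revealed (Theorem 1). An algorithm matches this up to a logarithm.
- **NP-hardness.** The difficulty remains when the server holds the program of every loss (Theorem 2). Unlimited communication therefore does not remove it.
- **A tight trade-off.** We find the minimax error under a budget of $T$ queries, up to constants (Corollary 1). The matching algorithm computes a list of candidate lower-level solutions and robustly tests the steps they suggest.
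- **A curse of dimension.** Without second-order regularity, the lower level contributes $\Theta(\sqrt\delta\zeta_g)$ to the error with unlimited queries, and $\tilde\Theta(\sqrt{p\delta}\,\zeta_g)$ with polynomially many (Corollary 2).

### 1.1 RELATED WORK

**Byzantine-resilient optimization.** Karimireddy et al. (2022) proved the single-level lower bound $\Omega(\delta\zeta^2)$. Efficient methods attain it (Karimireddy et al., 2022; Allouah et al., 2023a), and the analysis extends to more general heterogeneity (Allouah et al., 2023b; Ruan et al., 2026). Gaucher et al. (2026) showed that treating the aggregate as an inexact gradient already gives the optimal error. Our results show that the corresponding principle fails for hypergradients. Hopkins & Li (2019) gave conditional hardness results for robust mean estimation under higher moments. Our assumptions involve only second moments, for which aggregation itself is easy.

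**Optimization with inexact values.** Gaps between polynomial and unlimited query budgets are known when an adversary perturbs every function value (Singer & Vondrák, 2015; Risteski & Li, 2016; Jin et al., 2018). We borrow from this work the idea of hiding a direction by concentration of measure. Those bounds do not apply to (1), where most clients return exact derivatives. Section 5 uses spherical smoothing (Flaxman et al., 2005) and its link to Goldstein stationarity (Goldstein, 1977; Lin et al., 2022). Chen et al. (2023) applied these tools to bilevel problems without attackers.

**Bilevel optimization.** Recent oracle lower bounds for smooth problems with a strongly convex lower level are polynomial and involve no attackers (Gu et al., 2026; Pan & Yang, 2026). The closest works to ours are Abbas et al. (2024) and Li, Song & Cao (2026), which insert robust aggregators into hypergradient methods. For bounded $\rho$, our formula agrees with the order found by the latter. For large $\rho$, our algorithm improves on the guarantee of that approach, and our lower bound shows that the improvement is the best possible.

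## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

There are $n$ clients, of which $b=\delta n\ge1$ are attackers. We assume $\delta\le1/3$ and write $h=|\mathcal H|=n-b$.

A *query* is a point $(x,y)$ at which the clients evaluate their losses and derivatives. Local computation at a new point also counts as a query. Honest answers are exact. Attackers may answer arbitrarily, knowing everything except the server's future coin flips. Our lower bounds allow randomized algorithms that receive derivatives of all orders. Our algorithms use only gradients and Hessian-vector products.

The *dissimilarity* of a family $(D_i)_{i\in\mathcal H}$ with mean $D_{\mathcal H}$ is $(\frac1h\sum_{i\in\mathcal H}\|D_i-D_{\mathcal H}\|^2)^{1/2}$. Matrices and tensors carry the operator norm.

**Definition 1 ($(\delta,\kappa)$-robustness; Allouah et al., 2023a).** *A rule $AGG$ is $(\delta,\kappa)$-robust if $\|AGG(D_1,\dots,D_n)-D_{\mathcal H}\|\le\sqrt\kappa\,\zeta$ for every set $\mathcal H$ of size $h$ whose vectors have dissimilarity at most $\zeta$.*

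We fix a rule with $\kappa=\mathcal O(\delta)$. Nearest-neighbor mixing followed by Krum is one (Allouah et al., 2023a).

**Definition 2 (Goldstein error).** *Let $\partial_r\Phi(x)$ be the convex hull of the Clarke subgradients of $\Phi$ at points within distance $r$ of $x$. Set $\Gamma(x)=\inf\{r>0:\operatorname{dist}(0,\partial_r\Phi(x))\le r\}$.*

If $\nabla\Phi$ is $\ell$-Lipschitz, then $\|\nabla\Phi(x)\|/(1+\ell)\le\Gamma(x)\le\|\nabla\Phi(x)\|$.

### 2.2 ASSUMPTIONS

Fix a constant $\ell\ge4$. Let $\zeta_f\in[0,1]$, $\zeta_g\in(0,1]$ and $\rho\ge1$, and put

$$\nu_f=\sqrt\delta\,\zeta_f,\qquad \nu_g=\sqrt\delta\,\zeta_g.$$

Algorithms know these parameters. The letter $C$ and all asymptotic notation hide only a dependence on $\ell$.

**Assumption 1 (Smoothness and strong convexity).** For $i\in\mathcal H$, the gradients $\nabla f_i$ and $\nabla g_i$ are $\ell$-Lipschitz, $\|\nabla_yf_i\|\le\ell$, and $g_i$ is $\ell^{-1}$-strongly convex in $y$.

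**Assumption 2 (Gradient dissimilarity).** At every point, $(\nabla f_i)$ has dissimilarity at most $\zeta_f$, and $(\nabla_yg_i)$ has dissimilarity at most $\zeta_g$.

**Assumption 3 (Initialization).** $\|y^\star(0)\|\le\ell$ and $\Phi(0)-\inf\Phi\le\ell$.

**Assumption 4 (Second-order regularity).** We have $\psi=0$, and $\nabla\Phi$ is $\ell$-Lipschitz. Each honest $\nabla^2g_i$ is $\rho$-Lipschitz. Both $(\nabla^2_{xy}g_i)$ and $(\nabla^2_{yy}g_i)$ have dissimilarity at most $\zeta_g$.

Assumption 4 keeps the smoothness of $\Phi$ separate from $\rho$. If $\mathcal H$ were known, $\rho$ would then affect the query complexity only through a logarithm.

**Definition 3 (Minimax errors).** *Over algorithms with at most $T$ queries and output $\hat x$:*

- *$\mathcal E^{\rm sm}_T(\rho)$ is the best worst-case value of $\mathbb E\|\nabla\Phi(\hat x)\|^2$ under Assumptions 1–4, in arbitrary dimensions.*
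- *$\mathcal E^{\rm ns}_T(p)$ is the best worst-case value of $\mathbb E\,\Gamma(\hat x)^2$ under Assumptions 1–3, with $x\in\mathbb R^p$.*

## 3 LOWER BOUNDS ON THE COST OF RESILIENCE

We call a problem *benign* if it satisfies Assumptions 1–4 and has three further properties:

- All clients have the same upper-level loss and the same lower-level Hessian.
- All losses are $C^\infty$ and jointly convex, and $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$.
- The attackers hold fixed losses and answer every query truthfully.

On a benign problem, the error $\mathcal O(\nu_g)$ is achievable for every $\rho$ (Theorem 4). The next two results show that no efficient algorithm comes close to it.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge3n/\zeta_g$ and $p\ge18n^3/\zeta_g^2$. For every algorithm with at most $\binom nb/8$ queries, there is a benign problem on which, with probability at least $1/4$,*

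$$\|\nabla\Phi(\hat x)\|^2\ge c\qquad\text{and}\qquad\Phi(\hat x)-\min\Phi\ge c.$$

*If $\mathcal H$ is revealed, one query determines the minimizer of this problem.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix an integer $j\ge2$. Consider benign problems with $b=n^{1/j}$, $\zeta_g=n^{-j}$, and $\rho,p,q$ polynomial in $n$. The server receives programs that evaluate every client's losses and their first two derivatives to any precision in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le c$.*

**Remark 1.** The constant $c$ does not shrink with $\delta$ or $\zeta_g$. These problems also satisfy Assumptions 1–4 of Li, Song & Cao (2026), with $L_g=\rho$, $\zeta_f=0$ and no noise. Their guarantee is not contradicted, because its hidden constant grows with $L_g$.

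For general parameters we have the following bounds.

**Theorem 3.** *For every $T$,*

$$\mathcal E^{\rm sm}_T(\rho)=\Omega\big(\nu_f^2+\min\{\rho^2\nu_g^2,\nu_g\}\big),\qquad\mathcal E^{\rm ns}_T(p)=\Omega(\nu_f^2+\nu_g).\tag{2}$$

*For $2\le T\le e^{b/3}/8$, we also have*

$$\mathcal E^{\rm sm}_T(\rho)=\Omega\Big(\min\Big\{1,\frac{\rho^2\nu_g^2}{\log T}\Big\}\Big),\qquad\mathcal E^{\rm ns}_T(p)=\Omega\Big(\min\Big\{1,\frac{\sqrt p\,\nu_g}{\log T}\Big\}\Big).\tag{3}$$

Theorems 1 and 3 are proved in Appendix A, and Theorem 2 in Appendix B.

## 4 THE PROPOSE-AND-VERIFY ALGORITHM

### 4.1 DESCRIPTION OF PV

**Robust estimates.** At a point $x$, start from $y=0$ and repeat

$$y\leftarrow\operatorname{prox}_{\psi/\ell}\big(y-\ell^{-1}AGG(\nabla_yg_i(x,y))\big)\tag{4}$$

for $C\log((2+\|x\|)/\nu_g)$ rounds. Call the result $\hat y(x)$, and set $F(x)=AGG(\nabla f_i(x,\hat y(x)))$.

Given any $(x,y)$, we estimate the hypergradient with an auxiliary variable $z$, as in Dagréou et al. (2022) and Li, Song & Cao (2026). Let $\Pi$ be the projection onto the ball of radius $\ell^2$. Start from $z=0$, repeat the first update below for $C\log(2/\nu_g)$ rounds, and return the second quantity:

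$$z\leftarrow\Pi\big(z-\ell^{-1}AGG(\nabla^2_{yy}g_i\,z+\nabla_yf_i)\big),\qquad\hat\nabla(x,y)=AGG(\nabla_xf_i+\nabla^2_{xy}g_i\,z).\tag{5}$$

**Verification.** Fix a step length $s$ with $\nu_f^2+\nu_g\le s^2\le1$. For a unit vector $d$, define

$$\Delta(d)=\big\langle F(x),\ \big(-sd,\ \hat y(x-sd)-\hat y(x)\big)\big\rangle.$$

This estimates $\Phi(x-sd)-\Phi(x)$ to within $C_1s^2$, where $C_1$ does not depend on $\rho$ (Lemma 5). A step can thus be checked much more accurately than a hypergradient can be computed.

**Algorithm procedure.** PV starts at $x=0$ and repeats three steps.

1. Form a finite set of proposals in $\mathbb R^p$.
2. Normalize each nonzero proposal to a unit vector $d$ and compute $\Delta(d)$.
3. If some $d$ has $\Delta(d)\le-2C_1s^2$, move to $x-sd$. Otherwise return $x$.

We use two rules for forming proposals.

- **PV-List**, with an integer parameter $k\ge1$, computes $e^{\mathcal O(k)}$ points $y$, one of which is within $\nu_g/\sqrt k$ of $y^\star(x)$ (Lemma 7). It proposes $\hat\nabla(x,y)$ for each of them.
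- **PV-Subset** makes one proposal for each set $S$ of $h$ clients. It runs (4) and then (5), with $AGG$ replaced by the average over $S$, for $C\log(\rho(2+\|x\|)/\nu_g)$ rounds each.

### 4.2 CONVERGENCE ANALYSIS

**Theorem 4.** *Under Assumptions 1–4, the following hold against every attack.*

*(a) Plain descent along $\hat\nabla(x,\hat y(x))$ gives $\|\nabla\Phi(\hat x)\|^2=\mathcal O(\nu_f^2+\rho^2\nu_g^2)$ with $\mathcal O(\nu_g^{-2}\log(2/\nu_g))$ queries.*

*(b) PV-List gives $\|\nabla\Phi(\hat x)\|^2=\mathcal O(s^2+\rho^2\nu_g^2/k)$ with $e^{\mathcal O(k)}s^{-2}\log(2/\nu_g)$ queries.*

*(c) PV-Subset gives $\|\nabla\Phi(\hat x)\|^2=\mathcal O(s^2)$ with $\mathcal O\big(\binom nbs^{-2}\log(2\rho/\nu_g)\big)$ queries.*

Part (a) is the known type of guarantee, with $\rho$ made explicit. Part (c), with $s$ a small constant, matches Theorem 1 up to the logarithm whenever $\nu_f$ and $\nu_g$ are small enough. The proofs are in Appendix C.

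**Corollary 1.** *For $C\nu_g^{-4}\le T\le e^{b/3}/8$,*

$$\mathcal E^{\rm sm}_T(\rho)=\Theta\Big(\delta\zeta_f^2+\min\{\rho^2\delta\zeta_g^2,\sqrt\delta\,\zeta_g\}+\min\Big\{1,\frac{\rho^2\delta\zeta_g^2}{\log T}\Big\}\Big).\tag{6}$$

*For $T\ge C\binom nb\nu_g^{-2}\log(2\rho/\nu_g)$, the same formula holds without its last term.*

**Information and computation.** The first two terms of (6) form the true error floor. It stops growing with $\rho$ at $\rho=\nu_g^{-1/2}$, and all further amplification is due to the limited budget. For example, if $\zeta_f=0$ and $\rho=1/\nu_g$, then (6) equals $\Theta(\nu_g+1/\log T)$. Until the floor is reached, each constant-factor reduction of the error raises the budget to a constant power.

## 5 RESILIENCE WITHOUT SECOND-ORDER REGULARITY

We now drop Assumption 4. This admits constraints, $\ell_1$ penalties and squared hinge losses, and $\Phi$ may be nonsmooth.

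### 5.1 TWO HESSIAN-FREE METHODS

**PV-Net** is PV with an $s$-net of the unit sphere as its set of proposals.

**Smoothed descent** sets $r=p^{1/4}\nu_g^{1/2}$, $L_r=Cp/r$, $M=\lceil p^2/r^2\rceil$ and $K=\lceil L_r/r^2\rceil$. At $x$, it computes $F(x)=(F_x,F_y)$, and then draws independent uniform unit vectors $\theta_1,\dots,\theta_M$. It updates $x\leftarrow x-\tilde\nabla/L_r$, where

$$\tilde\nabla=F_x+\frac p{rM}\sum_{j=1}^M\big\langle F_y,\ \hat y(x+r\theta_j)-\hat y(x)\big\rangle\,\theta_j.\tag{7}$$

It starts at $x^0=0$ and returns a uniformly random one of $x^0,\dots,x^{K-1}$.

### 5.2 CONVERGENCE ANALYSIS

**Theorem 5.** *Suppose Assumptions 1–3 hold.*

*(a) PV-Net with $s^2=\nu_f^2+\nu_g$ gives $\Gamma(\hat x)^2=\mathcal O(\nu_f^2+\nu_g)$ with $\mathcal O((3/\nu_g)^{p+2})$ queries.*

*(b) If $\sqrt p\,\nu_g\le1$, smoothed descent gives $\mathbb E\,\Gamma(\hat x)^2=\mathcal O(\nu_f^2+\sqrt p\,\nu_g)$ with $\mathcal O(p^2\nu_g^{-4})$ queries.*

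The proof is in Appendix D. Combining it with Theorem 3 gives the following.

**Corollary 2.** *With unlimited queries, the minimax error is $\Theta(\delta\zeta_f^2+\sqrt\delta\zeta_g)$ in every dimension. If $\sqrt p\,\nu_g\le1$ and $Cp^2\nu_g^{-4}\le T\le e^{b/3}/8$, then*

$$\Omega\Big(\delta\zeta_f^2+\frac{\sqrt{p\delta}\,\zeta_g}{\log T}\Big)\le\mathcal E^{\rm ns}_T(p)\le\mathcal O\big(\delta\zeta_f^2+\sqrt{p\delta}\,\zeta_g\big).$$

**Remark 2.** The two levels behave differently. Upper-level heterogeneity costs the same as in single-level learning. Only lower-level heterogeneity creates a computational gap.

## 6 CONCLUSION

Nesting makes optimal Byzantine resilience computationally hard, and formula (6) gives the error attainable with a limited budget. Several questions remain open:

- Our upper bounds assume exact oracles.
- The joint dependence on finite $\rho$ and finite $p$ is undetermined, as is the logarithm in Corollary 2.
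- Our hard problems are constructed. Specific families, such as the Lasso, may admit efficient algorithms with optimal resilience.

## A QUERY LOWER BOUNDS (THEOREMS 1 AND 3)

### A.1 PROOF OUTLINE

The clients share one lower-level loss, up to linear terms $c_i$. The shared loss is quadratic outside a funnel-shaped region. The neck of the funnel lies at the honest mean $c_{\mathcal H}$, and the funnel widens only along a hidden direction $v$. The minimizer of $\Phi$ is a multiple of $v$. To see the funnel, an algorithm must either guess $c_{\mathcal H}$ or already hold a vector correlated with $v$.

### A.2 THE HARD PROBLEMS

Write $y=(t,w,u)\in\mathbb R\times\mathbb R^p\times\mathbb R^k$, and let $c_1,\dots,c_n\in\mathbb R^k$.

**Lemma 1.** *Let $P$ be $C^\infty$ with $\|\nabla^2P\|\le1/2$ and $\|\nabla^3P\|\le\rho/8$. Let $G$ be the convex conjugate of $\frac12\|\cdot\|^2+P$, and set*

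$$g_i(x,y)=G(y)-\langle w,x\rangle-\langle u,c_i\rangle+\|x\|^2.\tag{8}$$

*(a) Each $g_i$ is $C^\infty$, jointly convex, $3$-smooth and $\frac23$-strongly convex in $y$. Its Hessian is $\rho$-Lipschitz and independent of $i$. The families $(\nabla_yg_i)$ and $(c_i)$ have the same dissimilarity.*

*(b) $y^\star(x)=(0,x,c_{\mathcal H})+\nabla P(0,x,c_{\mathcal H})$.*

*(c) If $P$ vanishes near $y$, then $G=\frac12\|\cdot\|^2$ near $y$.*

*Proof.* The map $\nabla G$ is the inverse of $\mathrm{id}+\nabla P$, whose Jacobian has eigenvalues in $[\frac12,\frac32]$. So $\nabla G$ is smooth and $2$-Lipschitz, and

$$\nabla^2G(y)=\big(I+\nabla^2P(\nabla G(y))\big)^{-1}\tag{9}$$

has eigenvalues in $[\frac23,2]$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ bounds the Lipschitz constant of (9) by $4\cdot(\rho/8)\cdot2=\rho$. Joint convexity follows from $\frac13\|w\|^2-\langle w,x\rangle+\|x\|^2\ge0$. The rest of (a) is immediate from (8).

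The optimality condition for $y^\star$ is $\nabla G(y)=(0,x,c_{\mathcal H})$, which gives (b). Where $P$ vanishes locally, the supremum defining $G(y)$ is attained at $y$ itself, which gives (c). ∎

Fix a standard $C^\infty$ step function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $v$ and numbers $0<\tau\le R$ and $0<\beta\le1$, put $a=\beta\langle v,w\rangle$ and

$$Q(t,w,u)=-\,t\,a\;\chi\Big(\frac{t^2+\|u-c_{\mathcal H}\|^2}{\tau^2+a^2}\Big)\,\chi\Big(\frac{\|w\|^2}{R^2}\Big).\tag{10}$$

From the two cutoffs we see that

$$Q\text{ vanishes near }(t,w,u)\text{ if }\|w\|>R,\text{ or if both }|a|\le\tau\text{ and }\|u-c_{\mathcal H}\|\ge2\tau.\tag{11}$$

**Lemma 2.** *There is an absolute integer $C_0\ge2$ such that $\|\nabla^2Q\|\le C_0/2$ and $\|\nabla^3Q\|\le C_0/(8\tau)$, and such that the Hessian of $x\mapsto\langle v,x\rangle\chi(\|x\|^2/R^2)$ has norm at most $C_0/(2R)$.*

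*Proof.* Fix a point in the support of $Q$, and let $\omega$ be the value of $\sqrt{\tau^2+a^2}$ there. Then $\tau\le\omega\le\sqrt2R$, and each of $|t|$, $|a|$ and $\|u-c_{\mathcal H}\|$ is at most $\omega$.

Say that a function has *order* $m$ if its $j$-th derivative at this point has norm $\mathcal O(\omega^{m-j})$ for $0\le j\le3$, with absolute constants. By the Leibniz rule, orders add under multiplication.

The functions $t$ and $a$ have order $1$. The numerator and denominator in the first cutoff have order $2$. The denominator equals $\omega^2$ at the point, so its reciprocal has order $-2$. Hence the quotient has order $0$, and by the chain rule so does the first cutoff. The second cutoff has $j$-th derivative $\mathcal O(R^{-j})$, so it also has order $0$.

Thus $Q$ has order $2$, which gives the first two bounds. The third follows from the Leibniz rule, since $|\langle v,x\rangle|\le R$ on the support. ∎

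**The funnel problem.** Given $\tau\le1$, let $\Lambda=\min\{1,\rho\tau\}\ge\tau$. Choose $R\in[\tau,\Lambda]$, and set $\beta=R/\Lambda$ and $\gamma=R/C_0$. By Lemma 2, the function $P=(\Lambda/C_0)Q$ meets the hypotheses of Lemma 1. Give every client, including every attacker, the loss (8) and $f_i(x,y)=t+\frac12\|x\|^2$. By Lemma 1(b),

$$\Phi(x)=\tfrac12\|x\|^2+\partial_tP(0,x,c_{\mathcal H})=\tfrac12\|x\|^2-\gamma\langle v,x\rangle\,\chi(\|x\|^2/R^2).$$

Lemma 2 gives $\|\nabla^2\Phi-I\|\le1/2$. Since $\gamma\le R/2$, the gradient of $\Phi$ vanishes at $\gamma v$. Therefore

$$\|\nabla\Phi(x)\|\ge\tfrac12\|x-\gamma v\|,\qquad\Phi(x)-\min\Phi\ge\tfrac14\|x-\gamma v\|^2.\tag{12}$$

Also, $y^\star(0)=(0,0,c_{\mathcal H})$ and $\Phi(0)-\min\Phi=\gamma^2/2$. So the problem is benign whenever

$$\frac1h\sum_{i\in\mathcal H}\|c_i\|^2\le\zeta_g^2.\tag{13}$$

### A.3 THE FUNNEL STAYS HIDDEN

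**Lemma 3.** *Fix $c_1,\dots,c_n$ and $\tau\le1$. Let $\mathcal H$ be a random honest set that always satisfies (13), and suppose that*

$$\Pr(\|u-c_{\mathcal H}\|<2\tau)\le\frac1{8T}\quad\text{for every }u.\tag{14}$$

*Let $p\ge2\log(16T)$ and*

$$R^2=\min\Big\{\Lambda^2,\ \Lambda\tau\sqrt{\frac p{2\log(16T)}}\Big\}.$$

*Then for every algorithm with $T$ queries, there is a funnel problem on which $\|\hat x-\gamma v\|\ge\gamma$ with probability at least $1/4$.*

*Proof.* The choice of $R$ lies in $[\tau,\Lambda]$. Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$, independently of $\mathcal H$. First run the algorithm with $P$ replaced by $0$. The answers in this run do not depend on $(\mathcal H,v)$, so neither do the queries or the output $\hat x_0$.

Consider a query with $\|w\|\le R$. Since $\beta R=R^2/\Lambda$, Hoeffding's inequality gives

$$\Pr(|a|>\tau)\le2\exp\Big(-\frac{p\tau^2}{2\beta^2R^2}\Big)\le\frac1{8T}.$$

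By (11), (14) and a union bound, $P$ vanishes near all $T$ queries with probability at least $3/4$. On this event, Lemma 1(c) and induction over the queries show that the run on the true problem is identical.

By symmetry, $\langle\hat x_0,v\rangle\le0$ with probability at least $1/2$, and in that case $\|\hat x_0-\gamma v\|\ge\gamma$. Both events hold with probability at least $1/4$. By averaging, some fixed pair $(\mathcal H,v)$ attains this probability. ∎

### A.4 PROOF OF THEOREM 1

Take $c_i=\zeta_ge_i\in\mathbb R^n$, let $\mathcal H$ be uniform, and set $\tau=\zeta_g/(3n)$. Condition (13) holds. The means of distinct honest sets are at distance at least $\sqrt2\zeta_g/h>4\tau$, so at most one of them is within $2\tau$ of a given $u$. This gives (14) for $T\le\binom nb/8$.

We have $\Lambda=1$ and $\log(16T)\le n$, so the bound on $p$ gives $R=1$. Lemma 3 and (12) prove the claim with $c=1/(4C_0^2)$.

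If $\mathcal H$ is known, query $y=(0,0,c_{\mathcal H})$. There $\nabla P=0$, and the only nonzero blocks of $\nabla^2P$ are the $(t,w)$ blocks, which equal $-\gamma v$. By (9), the $(t,w)$ block of $\nabla^2G$ is $\gamma v/(1-\gamma^2)$. This reveals the minimizer. ∎

### A.5 PROOF OF THEOREM 3

**The bounds (2).** For $\nu\in\{\nu_f,\nu_g\}$, give $b$ clients the scalar $c_i=\nu h/b$, another $b$ clients the scalar $-\nu h/b$, and the rest $0$. Either of the two groups may be the attackers, and no algorithm can tell the two cases apart. In them, $c_{\mathcal H}=\pm\nu$, and the honest second moment is $\nu^2h/b\le\nu^2/\delta$.

For $\nu=\nu_f$, take $f_i=\frac12\|x\|^2-c_ix_1$ and $g_i=\frac12\|y\|^2$, as in Karimireddy et al. (2022). Then $\partial_1\Phi=x_1\mp\nu_f$. The mean square of this derivative over the two cases is at least $\nu_f^2$.

For $\nu=\nu_g$, let $s=\min\{\rho\nu_g,\sqrt{\nu_g}\}\in[\nu_g,1]$ and $\lambda=s^2/(100\nu_g)$. Apply Lemma 1 with

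$$P=\lambda s^2\sin(t/s)\cos(w_1/s)\sin(u/s).$$

This is allowed because $\|\nabla^2P\|\le3\lambda\le1/2$ and $\|\nabla^3P\|\le6\lambda/s\le\rho/8$. Put $A=\lambda\sin(\nu_g/s)\in[s/200,s/100]$ and $f_i=t+As\sin(x_1/s)$. The two possible objectives are

$$\Phi_\pm(x)=As\big(\sin(x_1/s)\pm\cos(x_1/s)\big).$$

Both problems satisfy Assumptions 1–4, and $\frac12(\|\nabla\Phi_+\|^2+\|\nabla\Phi_-\|^2)=A^2$ everywhere. This gives the lower bound $\Omega(s^2)$.

For $\mathcal E^{\rm ns}_T$, use the same problems with $\rho=1/\nu_g$, together with $\Gamma\ge\|\nabla\Phi\|/(1+\ell)$.

**The bounds (3).** Let $k=\lceil3\log(8T)\rceil\le b$ and $m=\lfloor b/k\rfloor\ge b/(2k)$. Form $2k$ disjoint groups of $m$ clients, labeled $(j,\pm)$ for $j\in[k]$. Clients in group $(j,\pm)$ receive $c_i=\pm\zeta_g\sqrt{h/(km)}\,e_j$, and all others receive $0$.

Draw $\sigma$ uniformly from $\{\pm1\}^k$. The attackers are the groups $(j,-\sigma_j)$, together with $b-km$ fixed clients outside all groups. Then (13) holds, $c_{\mathcal H}$ is a positive multiple of $\sigma$, and

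$$\|c_{\mathcal H}\|=\zeta_g\sqrt{m/h}\ge\nu_g/\sqrt{2k}.$$

Set $\tau=\nu_g/(4\sqrt{2k})$. If $\|u-c_{\mathcal H}\|<2\tau$, then $u\ne0$ and the angle between $u$ and $\sigma$ is at most $\pi/6$. That is, $\langle u/\|u\|,\sigma\rangle\ge\sqrt{3k}/2$. By Hoeffding's inequality, this has probability at most $e^{-3k/8}\le1/(8T)$. So (14) holds, and Lemma 3 with (12) gives an error of $\Omega(R^2)$, where $\tau=\Theta(\nu_g/\sqrt{\log T})$.

For $\mathcal E^{\rm sm}_T$, choose $p$ large enough that $R=\Lambda=\min\{1,\rho\tau\}$.

For $\mathcal E^{\rm ns}_T$, choose $\rho=1/\tau$. If $p\ge2\log(16T)$, then $R^2=\Omega(\min\{1,\sqrt p\,\nu_g/\log T\})$. Otherwise $\sqrt p/\log T=\mathcal O(1)$, and the claim follows from (2). ∎

## B NP-HARDNESS (THEOREM 2)

We let both $c_{\mathcal H}$ and $v$ encode the solution of a Boolean formula. Every point of the funnel then contains enough information to recover that solution, so the loss can be evaluated without knowing the solution in advance. The encoding is similar to the fuzzy vault of Juels & Sudan (2006).

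We use two published results.

- **Valiant & Vazirani (1986).** Suppose a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable Boolean formula with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
- **Guruswami & Sudan (1999).** Let $\mathbb F$ be a finite field and $W\subseteq\mathbb F^2$. The polynomials of degree less than $k$ whose graphs contain more than $\sqrt{k|W|}$ points of $W$ can be listed in time polynomial in $k$ and $|\mathbb F|$.

**The problem.** Let $\varphi$ have $k\ge3$ variables and a unique solution $\sigma\in\{\pm1\}^k$. Put $b=k$, $n=k^j$ and $\zeta_g=n^{-j}$. For each $i\in[k]$, one client receives $\zeta_ge_i$ and another receives $-\zeta_ge_i$. All other clients receive $0$. The attackers are the clients holding $-\sigma_i\zeta_ge_i$, so $c_{\mathcal H}=(\zeta_g/h)\sigma$ and (13) holds. Set $\tau=\zeta_g/(2n)$, $\rho=1/\tau$ and $R=1$, so that $\beta=1$ and $\gamma=1/C_0$.

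Let $N$ be the least power of $4$ above $64k/\tau^6$, and let $\mathbb F$ be the field with $N$ elements. Index the $p=N^2$ coordinates of $x$ by $\mathbb F^2$. For an assignment $\sigma'$, consider the polynomial with coefficients $(1+\sigma'_i)/2\in\{0,1\}$. Let $v_{\sigma'}$ be $N^{-1/2}$ times the indicator vector of its graph. We take the funnel problem with $v=v_\sigma$. It is benign, and its dimensions are polynomial in $k$.

**Decoding.** Given a rational $w$ with $\|w\|\le1$, we can list in polynomial time all $\sigma'$ with $\langle v_{\sigma'},w\rangle\ge\tau$.

To do so, let $W$ be the set of coordinates where $w$ is at least $\tau/(2\sqrt N)$. Then $|W|\le4N/\tau^2$. If the graph belonging to such a $\sigma'$ meets $W$ in $m$ points, the Cauchy–Schwarz inequality gives $\tau\le\tau/2+\sqrt{m/N}$. Hence

$$m\ge\tau^2N/4>\sqrt{4kN}/\tau\ge\sqrt{k|W|},$$

and the Guruswami–Sudan algorithm finds $\sigma'$.

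**Evaluating the losses from $\varphi$ alone.** To evaluate $P$ and its derivatives at $(t,w,u)$, return zero if $\|w\|>1$. Otherwise decode $w$ and $-w$, add the sign vector of $u$ to the resulting list, and test each candidate in $\varphi$.

- If a candidate satisfies $\varphi$, it equals $\sigma$. We then know $v$ and $c_{\mathcal H}$, and we evaluate (10) directly.
- If no candidate satisfies $\varphi$, then $|a|<\tau$ and $\|u-c_{\mathcal H}\|\ge\zeta_g/h\ge2\tau$. By (11), returning zero is correct.

Next, $y'=\nabla G(y)$ is the fixed point of the $\frac12$-contraction $y'\mapsto y-\nabla P(y')$. We have $G(y)=\langle y,y'\rangle-\frac12\|y'\|^2-P(y')$, and $\nabla^2G$ is given by (9). All three can therefore be computed to any precision in polynomial time. So the programs for all clients can be written in polynomial time from $\varphi$.

**Recovering $\sigma$.** Suppose $\mathbb E\|\nabla\Phi(\hat x)\|^2\le c:=\gamma^2/32$. By (12) and Markov's inequality, $\|\hat x-\gamma v\|\le\gamma/2$ with probability at least $1/2$. In that case $w=\hat x/(2\gamma)$ satisfies $\|w\|\le3/4$ and $\langle v,w\rangle\ge1/4\ge\tau$. Decoding $w$ and testing the candidates finds $\sigma$. The Valiant–Vazirani theorem completes the proof. ∎

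## C CONVERGENCE ANALYSIS FOR PV (THEOREM 4)

We use two standard consequences of Assumption 1. The map $y^\star$ is $\ell^2$-Lipschitz. With the exact honest gradient, the update (4) is a $(1-\ell^{-2})$-contraction with fixed point $y^\star(x)$.

### C.1 ESTIMATION ERROR

**Lemma 4.** *Under Assumptions 1–3,*

$$\|\hat y(x)-y^\star(x)\|\le e_0:=\ell\sqrt\kappa\,\zeta_g+\nu_g=\mathcal O(\nu_g),\qquad\|F(x)-\nabla f_{\mathcal H}(x,\hat y(x))\|=\mathcal O(\nu_f).$$

*If Assumption 4 also holds, then for every $y$,*

$$\|\hat\nabla(x,y)-\nabla\Phi(x)\|=\mathcal O\big(\nu_f+\nu_g+\rho\|y-y^\star(x)\|\big).$$

*Proof.* Each step of (4) multiplies the error by at most $1-\ell^{-2}$ and adds at most $\sqrt\kappa\zeta_g/\ell$. The initial error is at most $\ell+\ell^2\|x\|$. This proves the first bound. The second is Definition 1.

For the third, let $\bar z=-[\nabla^2_{yy}g_{\mathcal H}]^{-1}\nabla_yf_{\mathcal H}$ at $(x,y)$, so that $\|\bar z\|\le\ell^2$. With exact averages, the $z$-update in (5) is a $(1-\ell^{-2})$-contraction with fixed point $\bar z$. Both families of honest messages in (5) have dissimilarity at most $\zeta_f+\ell^2\zeta_g$. So the final $z$ is within $\mathcal O(\nu_f+\nu_g)$ of $\bar z$, and $\hat\nabla(x,y)$ is within $\mathcal O(\nu_f+\nu_g)$ of $\nabla_xf_{\mathcal H}+\nabla^2_{xy}g_{\mathcal H}\,\bar z$.

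In this last expression, the second term is a product of bounded factors that are $\mathcal O(\rho)$-Lipschitz in $y$. The whole expression is therefore $\mathcal O(\rho)$-Lipschitz in $y$. It equals $\nabla\Phi(x)$ at $y=y^\star(x)$. ∎

### C.2 DESCENT LEMMA

**Lemma 5.** *Under Assumptions 1–3, there is a constant $C_1\ge1$ such that*

$$|\Phi(x-sd)-\Phi(x)-\Delta(d)|\le C_1s^2.$$

*Consequently, PV stops after $\mathcal O(s^{-2})$ iterations, and each test costs $\mathcal O(\log(2/\nu_g))$ queries. Every direction $d$ tested in the last iteration satisfies*

$$\Phi(\hat x-sd)\ge\Phi(\hat x)-3C_1s^2.\tag{15}$$

*Proof.* Let $Z=(x,\hat y(x))$ and $Z'=(x-sd,\hat y(x-sd))$. Then $\|Z'-Z\|\le(1+\ell^2)s+2e_0=\mathcal O(s)$. We pass from $\Phi(x-sd)-\Phi(x)$ to $\Delta(d)$ in three replacements.

- Replacing the two values of $\Phi$ by $f_{\mathcal H}(Z')$ and $f_{\mathcal H}(Z)$ costs at most $2\ell e_0=\mathcal O(s^2)$.
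- Linearizing $f_{\mathcal H}$ at $Z$ costs $\mathcal O(s^2)$.
- Replacing $\nabla f_{\mathcal H}(Z)$ by $F(x)$ costs $\mathcal O(\nu_fs)=\mathcal O(s^2)$.

Each accepted step thus lowers $\Phi$ by at least $C_1s^2$. By Assumption 3 there are at most $\ell/s^2$ such steps, so $\|x\|\le\ell/s\le\ell/\nu_g$ throughout. This bounds the cost of a test. A rejected direction has $\Delta(d)>-2C_1s^2$, which gives (15). ∎

### C.3 LISTING LOWER-LEVEL SOLUTIONS

A single estimate of the honest mean cannot beat the accuracy $\nu_g$, but a list can. Lists of estimates are familiar from list-decodable learning (Charikar et al., 2017).

**Lemma 6.** *Let $D_1,\dots,D_n$ have honest dissimilarity at most $\zeta_g$, and let $k\ge1$ be an integer. From these vectors one can construct a list of at most $10^{k/2}$ points, one of which is within $V\sqrt{2/k}$ of $D_{\mathcal H}$. Here $V=3(2+\kappa)\nu_g$.*

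*Proof.* Let $E_i=D_i-AGG(D_1,\dots,D_n)$, so that $\sum_{i\in\mathcal H}\|E_i\|^2\le(1+\kappa)h\zeta_g^2$. Let $S$ consist of the $h$ indices with the smallest $\|E_i\|$. The same bound holds for the sum over $S$.

Put $\omega_i=\max\{\|E_i\|,\zeta_g/\sqrt\delta\}$, and let $U$ be the matrix with columns $E_i/\omega_i$. Each attacker's column has norm at most $1$, so

$$\|U\|_F^2\le b+(1+\kappa)h\delta\le(2+\kappa)b.$$

Let $D_S$ be the mean over $S$. Then $D_{\mathcal H}-D_S=U\alpha/h$, where $\alpha_i=\omega_i(\mathbf 1_{i\in\mathcal H}-\mathbf 1_{i\in S})$. At most $2b$ entries of $\alpha$ are nonzero, so

$$\|\alpha\|^2\le2(1+\kappa)h\zeta_g^2+2b\zeta_g^2/\delta\le2(2+\kappa)n\zeta_g^2.$$

Hence $D_{\mathcal H}$ lies in a known ellipsoid centered at $D_S$. Its semi-axes $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, satisfy

$$\sum_j\lambda_j^2\le2(2+\kappa)^2bn\zeta_g^2/h^2\le V^2.$$

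Let $\eta=V/\sqrt k$, so that $\lambda_{k+1}\le\eta$. Every point of the ellipsoid is then within $\eta$ of the section spanned by its first $k$ axes. Take as the list a maximal $\eta$-separated subset of this section. By orthogonality, the list covers the whole ellipsoid within distance $\sqrt2\eta$.

The $k$-dimensional balls of radius $\eta/2$ around the listed points have disjoint interiors. A comparison of support functions shows that they lie in the ellipsoid with squared semi-axes $2\lambda_j^2+\eta^2/2$. Comparing volumes and applying the AM–GM inequality, the list has at most

$$\prod_{j\le k}(2+8\lambda_j^2/\eta^2)^{1/2}\le10^{k/2}$$

points. ∎

**Lemma 7.** *Suppose Assumptions 1–4 hold. Given $\hat y(x)$, one can use $e^{\mathcal O(k)}$ queries to compute $e^{\mathcal O(k)}$ points, one of which is within $\nu_g/\sqrt k$ of $y^\star(x)$.*

*Proof.* Let $e_j=(1-\frac1{2\ell^2})^je_0$, and let $J=\mathcal O(1+\log k)$ be the first index with $e_J\le\nu_g/\sqrt k$. We grow a tree from the root $\hat y(x)$.

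At a node $y$ of depth $j<J$, query the lower-level gradients and apply Lemma 6 with parameter $k_j=\lceil8\ell^2V^2/e_j^2\rceil$. The children of $y$ are the points $y-D/\ell$, for $D$ in the list. One such $D$ is within $e_j/(2\ell)$ of $\nabla_yg_{\mathcal H}(x,y)$. So if $y$ is within $e_j$ of $y^\star(x)$, then one of its children is within

$$(1-\ell^{-2})e_j+e_j/(2\ell^2)=e_{j+1}.$$

By induction, some leaf has the required accuracy.

For $j<J$, the numbers $V^2/e_j^2$ grow geometrically and are $\mathcal O(k)$. Hence $\sum_{j<J}k_j=\mathcal O(k)$, and the tree has at most $(J+1)10^{\sum_jk_j/2}=e^{\mathcal O(k)}$ nodes. ∎

### C.4 PROOF OF THEOREM 4 AND COROLLARY 1

**Part (a).** By Lemma 4, the estimate $\hat\nabla=\hat\nabla(x,\hat y(x))$ has error at most $\alpha=C(\nu_f+\rho\nu_g)$. If $\|\hat\nabla\|\le2\alpha$, stop; then $\|\nabla\Phi(x)\|\le3\alpha$. Otherwise move a distance $\alpha/\ell$ along $-\hat\nabla$. This lowers $\Phi$ by at least

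$$(\alpha/\ell)(\|\hat\nabla\|-\alpha)-\alpha^2/(2\ell)\ge\alpha^2/(2\ell).$$

So there are at most $2\ell^2/\alpha^2$ steps, and $\|x\|\le2\ell/\alpha$ throughout. The query bound follows.

**Parts (b) and (c).** Suppose that some proposal in the last iteration is within $\alpha$ of $\nabla\Phi(\hat x)$. If this proposal is zero, then $\|\nabla\Phi(\hat x)\|\le\alpha$. Otherwise its direction $d$ satisfies $\langle\nabla\Phi(\hat x),d\rangle\ge\|\nabla\Phi(\hat x)\|-2\alpha$, and smoothness gives

$$\Phi(\hat x-sd)\le\Phi(\hat x)-s\big(\|\nabla\Phi(\hat x)\|-2\alpha\big)+\ell s^2/2.$$

Comparing with (15), we get $\|\nabla\Phi(\hat x)\|\le2\alpha+(3C_1+\ell/2)s$.

For PV-List, Lemmas 4 and 7 give $\alpha=\mathcal O(s+\rho\nu_g/\sqrt k)$. For PV-Subset, the run with $S=\mathcal H$ has no aggregation error. It finds $y^\star(\hat x)$ to within $\nu_g/\rho$, and the proof of Lemma 4 then gives $\alpha=\mathcal O(\nu_g)$. The query counts follow from Lemmas 5 and 7. ∎

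**Corollary 1.** The lower bounds are Theorem 3. For the upper bound in (6), there are three cases.

- If $\rho^2\nu_g\le1$, use part (a).
- If $\rho^2\nu_g^2\ge\log T$, return $0$. Smoothness and Assumption 3 give $\|\nabla\Phi(0)\|^2\le2\ell^2$.
- Otherwise use part (b) with $s^2=\nu_f^2+\nu_g$. Its cost is at most $e^{C'k}\nu_g^{-2}$ for a constant $C'$. For $T\ge C\nu_g^{-4}$ with $C$ large, the choice $k=\lfloor\log T/(2C')\rfloor$ is at least $1$ and keeps the cost below $T$.

For the second statement, use part (a) if $\rho^2\nu_g\le1$, and part (c) with $s^2=\nu_f^2+\nu_g$ otherwise. ∎

## D CONVERGENCE WITHOUT SECOND-ORDER REGULARITY (THEOREM 5)

Since $y^\star$ is Lipschitz, it has a Jacobian $J$ almost everywhere, with $\|J\|\le\ell^2$. At such points,

$$\nabla\Phi(x)=B(x)+J(x)^\top\nabla_yf_{\mathcal H}(x,y^\star(x)),\qquad B(x):=\nabla_xf_{\mathcal H}(x,y^\star(x)).\tag{16}$$

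The map $B$ is $\mathcal O(1)$-Lipschitz, and the second term has norm at most $\ell^3$. In particular, $\partial_s\Phi(x)$ has diameter $\mathcal O(1)$.

### D.1 PROOF OF PART (a)

Let $\xi$ be the element of $\partial_s\Phi(\hat x)$ of least norm. If $\xi=0$, then $\Gamma(\hat x)\le s$. Otherwise let $\bar d=\xi/\|\xi\|$, and let $d$ be a point of the net within $s$ of $\bar d$. For every $\xi'\in\partial_s\Phi(\hat x)$,

$$\langle\xi',d\rangle=\langle\xi,d\rangle+\langle\xi'-\xi,\bar d\rangle+\langle\xi'-\xi,d-\bar d\rangle\ge\tfrac12\|\xi\|-\mathcal O(s).$$

Here the middle term is nonnegative because $\xi$ has least norm.

Lebourg's mean value theorem gives $\Phi(\hat x-sd)-\Phi(\hat x)=-s\langle\xi',d\rangle$ for one such $\xi'$. By (15), $\|\xi\|=\mathcal O(s)$, and so $\Gamma(\hat x)=\mathcal O(s)$. The net can be chosen with at most $(3/s)^p$ points, and Lemma 5 gives the query count. ∎

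### D.2 PROOF OF PART (b)

Note that $\nu_g\le r^2\le1$.

**The smoothed objective.** Let $\Phi_r(x)$ be the average of $\Phi$ over the ball of radius $r$ around $x$. Its gradient is the average of $\nabla\Phi$ over that ball, so $\nabla\Phi_r(x)\in\partial_r\Phi(x)$.

The uniform distributions on the balls around $x$ and $x'$ have total variation distance at most $p\|x-x'\|/r$. By (16), $\nabla\Phi_r$ is therefore $L_r$-Lipschitz.

Also by (16), $\Phi(x)\le\Phi(0)+\langle B(0),x\rangle+\mathcal O(1)$ on the unit ball. With Assumption 3, this gives $\|B(0)\|=\mathcal O(1)$ and $\Phi_r(0)-\inf\Phi_r=\mathcal O(1)$.

**Gradient error.** Condition on everything that happens before the $\theta_j$ are drawn. Then $F(x)$ is fixed, and $\|F_y\|=\mathcal O(1)$. Let $\tilde\nabla_0$ be the expression (7) with $y^\star$ in place of $\hat y$. By the divergence theorem,

$$\mathbb E\tilde\nabla_0=F_x+\mathbb E\,J(x')^\top F_y,$$

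where $x'$ is uniform in the ball of radius $r$ around $x$. On that ball, $F(x)$ is within $\mathcal O(\nu_f+r)$ of $\nabla f_{\mathcal H}(x',y^\star(x'))$. So (16) gives

$$\|\mathbb E\tilde\nabla_0-\nabla\Phi_r(x)\|=\mathcal O(\nu_f+r).$$

The vector $\tilde\nabla_0-F_x$ is an average of $M$ independent vectors of norm $\mathcal O(p)$. Its variance is thus $\mathcal O(p^2/M)=\mathcal O(r^2)$.

It remains to bound $\tilde\nabla-\tilde\nabla_0=\frac p{rM}\sum_j\epsilon_j\theta_j$. The numbers $\epsilon_j$ may depend on all the $\theta_j$, but Lemma 4 always gives $|\epsilon_j|=\mathcal O(\nu_g)$. With $\Sigma=\frac1M\sum_j\theta_j\theta_j^\top$, the Cauchy–Schwarz inequality gives

$$\|\tilde\nabla-\tilde\nabla_0\|^2\le\frac{p^2}{r^2}\,\|\Sigma\|\max_j\epsilon_j^2.$$

Moreover,

$$\mathbb E\|\Sigma\|\le\frac1p+\mathbb E\|\Sigma-I/p\|_F\le\frac1p+\frac1{\sqrt M}\le\frac2p.$$

So this term has mean square $\mathcal O(p\nu_g^2/r^2)=\mathcal O(r^2)$. Altogether, $\mathbb E\|\tilde\nabla-\nabla\Phi_r(x)\|^2=\mathcal O(\nu_f^2+r^2)$.

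**Final step.** By smoothness of $\Phi_r$,

$$\Phi_r(x-\tilde\nabla/L_r)\le\Phi_r(x)-\frac{\|\nabla\Phi_r(x)\|^2}{2L_r}+\frac{\|\tilde\nabla-\nabla\Phi_r(x)\|^2}{2L_r}.$$

Summing over the $K$ iterations gives

$$\mathbb E\|\nabla\Phi_r(\hat x)\|^2=\mathcal O(L_r/K+\nu_f^2+r^2)=\mathcal O(\nu_f^2+r^2).$$

Since $\Gamma(\hat x)\le\max\{r,\|\nabla\Phi_r(\hat x)\|\}$ and $r^2=\sqrt p\,\nu_g$, the error bound follows.

To count queries, note that $\|\tilde\nabla\|=\mathcal O(p+\|x\|)$ and $L_r\ge p$. So $1+\|x\|$ grows by at most a constant factor per iteration. Each run of (4) therefore costs $\mathcal O(K+\log(2/\nu_g))=\mathcal O(K)$ queries. The total is $\mathcal O(K^2M)=\mathcal O(p^4/r^8)=\mathcal O(p^2\nu_g^{-4})$. ∎
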